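# UNIVERSAL CYCLIC SPLITTING METHODS FOR ABSOLUTE VALUE EQUATIONS: A SHARP THRESHOLD FOR LOCAL CONVERGENCE WITH SMALL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic splitting method for the absolute value equation (AVE) $Ax-|x|=b$ applies splittings $A=M_i-N_i$ in turn and updates $|x|$ after each one. We study the case $M_i=(hK_i)^{-1}$, where the nonsingular matrices $K_i$ are independent of $A$ and $b$, and $h>0$ is a common step size. A family of such methods is called universal if every regular solution (no zero component, nonsingular Jacobian) of every AVE of order $n$ locally attracts some member for all sufficiently small $h$. Unique solvability is not assumed. For $n\ge3$, we prove that a single method with at most $m$ splittings can be universal if and only if $m\ge n^2+1$. Such a method is constructed, with bounds on its step size and convergence factor. For every $m$ with $2\le m\le n^2$, the smallest universal family has between $(1/24-o(1))n^2$ and $n^2$ members, and two splittings of opposite sign suffice for the upper bound.

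**Key words.** Iterative methods, Absolute value equation, Multiple solutions, Splitting, Local convergence, Matrix stability.

**AMS subject classifications.** 65F10, 65H10, 15A86, 93D15.

## 1. Introduction.

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we are concerned with the absolute value equation (AVE)
$$Ax-|x|=b. \tag{1.1}$$
This problem is equivalent to the linear complementarity problem and may have as many as $2^n$ isolated solutions; see [10, 11]. Most convergence theorems for fixed-point methods exclude this situation by a hypothesis such as $\|A^{-1}\|<1$.

Recently, Balani and Beik [1] used two splittings $A=M_1-N_1=M_2-N_2$ to build the Kellogg-type iteration
$$\begin{cases}\bar x^{(k+1)}=M_1^{-1}(N_2\bar y^{(k)}+\bar z^{(k)}+b),\\ \bar y^{(k+1)}=M_2^{-1}N_1\bar x^{(k+1)},\\ \bar z^{(k+1)}=\tau|\bar x^{(k+1)}+\bar y^{(k+1)}|+(1-\tau)|\bar x^{(k)}+\bar y^{(k)}|.\end{cases}\tag{1.2}$$
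For an AVE with $2^n$ solutions, they reached four different solutions by multiplying $M_1$ and $M_2$ by four diagonal sign matrices. They left a general analysis of the nonunique case open.

Their experiment involves two resources: the number of splittings inside a method, and the number of methods that are tried. We ask how much of each is needed to reach every regular solution of every AVE, when the splitting matrices are fixed in advance up to a common scale.

To this end, let $K_1,\dots,K_m$ be nonsingular, let $h>0$, and put $M_i=(hK_i)^{-1}$ and $N_i=M_i-A$. We consider the cyclic method
$$M_ix^{(k,i)}=N_ix^{(k,i-1)}+|x^{(k,i-1)}|+b,\qquad i=1,\dots,m,\tag{1.3}$$
with $x^{(k,0)}=x^{(k)}$ and $x^{(k+1)}=x^{(k,m)}$. Unlike (1.2), it updates the absolute value after each splitting. Example 3.2 shows why this matters.

A solution $x^*$ is *regular* if it has no zero component and $A-\operatorname{diag}(\operatorname{sign}x^*)$ is nonsingular. For generic $(A,b)$, all solutions are regular. Let $\mathcal N(n,m)$ be the least size of a family of methods (1.3), each with at most $m$ splittings, such that every regular solution of every AVE of order $n$ locally attracts some member for all sufficiently small $h$. For $n\ge3$, we prove that
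$$\mathcal N(n,m)=\Theta(n^2)\quad\text{uniformly for }2\le m\le n^2,\qquad\qquad \mathcal N(n,m)=1\iff m\ge n^2+1. \tag{1.4}$$
By comparison, $\mathcal N(n,1)$ is exponentially large. In this model, therefore, a second splitting gives an exponential saving. Further splittings save at most a constant factor until there are exactly $n^2+1$ of them, at which point one method suffices.

The closest earlier work concerns $m=1$, where one needs a finite set of matrices $K$ such that, for each nonsingular $G$, some $KG$ is stable. Such *unmixing sets* arise in adaptive control [4], and their existence is due to Mårtensson; see [13]. The same question occurs in the search for periodic orbits [5, 14].

Several of our ingredients also have precedents. Stabilization by a graded diagonal matrix goes back to Fisher and Fuller [9]. Steps of opposite signs have been used for indefinite systems [6] and for min-max problems [15]. Periodic gains are the subject of Brockett's problem [3], and second-order effects of oscillating inputs underlie extremum seeking [8]. For algorithms with unrestricted memory, lower bounds on the cost of solving linear systems without the transpose are proved in [7]. To our knowledge, neither assertion in (1.4) has appeared before.

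Section 2 contains the two constructions and then the lower bounds. Section 3 works out two examples, and Section 4 collects limitations and open questions.

Throughout, $n\ge3$ and $D(x)=\operatorname{diag}(\operatorname{sign}x)$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ denote the 2-norm, the Frobenius norm and the spectral radius. We write $\langle P,Q\rangle=\operatorname{tr}(P^TQ)$ and $a_+=\max\{a,0\}$. The $k$th compound matrix of $B$ is $B^{[k]}$. Its trace $E_k(B)$ is the $k$th elementary symmetric function of the eigenvalues of $B$.

## 2. Main results.

We begin by reducing the question to one about matrices. A *scheme of length $m$* is a tuple $(K_1,\dots,K_m)$ of nonsingular real $n\times n$ matrices. With it we associate
$$T(G)=(I-K_mG)\cdots(I-K_1G).$$
The scheme *stabilizes* $G$ if $\rho(T(hG))<1$ for all sufficiently small $h>0$. It *fails at* $G$ if $\rho(T(hG))>1$ for all sufficiently small $h>0$. A family of schemes is *universal* if every nonsingular real $G$ is stabilized by one of its members. A solution *attracts* (1.3) if it is an asymptotically stable fixed point of the map $x^{(k)}\mapsto x^{(k+1)}$.

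**PROPOSITION 2.1.** *A regular solution $x^*$ attracts (1.3) if and only if $\rho(T(hG))<1$, where $G=A-D(x^*)$. Consequently, $\mathcal N(n,m)$ is the least size of a universal family of schemes of length at most $m$.*

*Proof.* The $i$th step of (1.3) is the map $x\mapsto x-hK_i(Ax-|x|-b)$. Near $x^*$, the residual equals $G(x-x^*)$. Hence a full cycle multiplies small errors by $T(hG)$, which proves the first assertion. Every nonsingular $G$ occurs in this way: take $A=G+I$, $x^*=(1,\dots,1)^T$ and $b=Gx^*$. ∎

Our main theorem is the following.

**THEOREM 2.2.** *Let $n\ge3$.*

*(i) $\mathcal N(n,m)=1$ if and only if $m\ge n^2+1$.*

*(ii) If $2\le m\le n^2$, then $\mathcal N(n,m)\le n^2$. If in addition $n\ge8$, then*
$$\mathcal N(n,m)>\frac{(n-2\log_2n-2)^2}{24}.$$

The proof rests on the expansion
$$I-T(hG)=\big(hS+h^2\Phi(G)+O(h^3)\big)G,\qquad S=\sum_iK_i,\qquad \Phi(G)=-\sum_{i>j}K_iGK_j. \tag{2.5}$$

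We first construct a scheme of length $m=n^2+1$ for which $S=0$ and $\Phi(G)$ is a rotated transpose of $G$. Let
$$\mathcal I=\Big\{-\tfrac{n-1}2,\,-\tfrac{n-1}2+1,\,\dots,\,\tfrac{n-1}2\Big\},$$
and choose an orthonormal basis $\{f_p\}_{p\in\mathcal I}$ of $\mathbb C^n$ with $f_{-p}=\overline{f_p}$. Writing $\mathbf i=\sqrt{-1}$, define
$$\Omega=\sum_{p}e^{\mathbf i\pi p/m}f_pf_p^*,\qquad \theta_{pq}=\frac{\pi(np+q)}m\quad(p,q\in\mathcal I).$$
The matrix $\Omega$ is real orthogonal, and $|\theta_{pq}|\le\pi/2-\pi/m$.

Next, choose a nonsingular matrix $(\kappa_{pq})$ such that
$$|\kappa_{pq}|^2=\frac2m\cos\theta_{pq},\qquad \kappa_{-p,-q}=\overline{\kappa_{pq}}. \tag{2.6}$$
To find one, start from the positive square roots. Multiply the entries with $q-p\equiv1\pmod n$ by $e^{\mathbf i\varphi}$, and those with $q-p\equiv-1\pmod n$ by $e^{-\mathbf i\varphi}$. These two sets of entries are disjoint because $n\ge3$, and (2.6) is preserved. The determinant is a trigonometric polynomial in $\varphi$ in which the coefficient of $e^{\mathbf in\varphi}$ is nonzero. So all but finitely many $\varphi\in[0,2\pi)$ are suitable.

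Finally, set
$$K=\sum_{p,q}\kappa_{pq}f_pf_q^*,\qquad K_i=(-1)^i\,\Omega^{2ni}K\,\Omega^{2i},\quad i=1,\dots,m. \tag{2.7}$$
These matrices are real and nonsingular, and $\|K_i\|\le\|K\|_F\le\sqrt2$.

**THEOREM 2.3.** *Let $m=n^2+1$. The scheme (2.7) satisfies $S=0$ and $\Phi(G)=\Omega^nG^T\Omega^{-1}$. If $G$ is nonsingular with smallest singular value $\sigma$, then*
$$\rho(T(hG))\le1-\frac{h^2\sigma^2}{4m}\qquad\text{whenever}\qquad 0<h\le\frac{\sigma^2}{2m^4\|G\|^3}.$$
*In particular, this single scheme is universal.*

*Proof.* We have $K_i=\sum_{p,q}\kappa_{pq}z_{pq}^if_pf_q^*$, where $z_{pq}=-e^{2\mathbf i\theta_{pq}}$. The numbers $np+q+m/2$ run through $1,\dots,m-1$. Hence the $z_{pq}$ are the $m$th roots of unity other than $1$, each taken once. It follows that $S=0$.

For two such roots $z$ and $w$,
$$-\sum_{i>j}z^iw^j=-\sum_{i=1}^mz^i\,\frac{w-w^i}{1-w}=\begin{cases}m/(1-\bar z),&w=\bar z,\\0,&\text{otherwise.}\end{cases}$$
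Moreover, $\overline{z_{pq}}=z_{-p,-q}$ and $1-\overline{z_{pq}}=2e^{-\mathbf i\theta_{pq}}\cos\theta_{pq}$. Using (2.6) and the identity $f_q^*Gf_{-p}=f_p^*G^Tf_{-q}$, we obtain
$$\Phi(G)=\sum_{p,q}e^{\mathbf i\theta_{pq}}f_pf_p^*\,G^Tf_{-q}f_{-q}^*=\Omega^nG^T\Omega^{-1}.$$

Put $s=\sqrt2\,mh\|G\|\le1$. The terms of degree at least three in $T(hG)$ have total norm at most $\sum_{k\ge3}s^k/k!\le s^3/4$. Therefore
$$T(hG)=I-h^2\big(\Omega^nG^T\Omega^{-1}G+R\big),\qquad \|R\|\le m^3h\|G\|^3\le\frac{\sigma^2}{2m}.$$
Let $\lambda$ be an eigenvalue of the matrix in parentheses, with unit eigenvector $x$. Then $\lambda d=a+r$, where
$$a=(Gx)^*\Omega^{-1}(Gx),\qquad d=x^*\Omega^{-n}x,\qquad r=x^*\Omega^{-n}Rx.$$

The eigenvalues of $\Omega$ have arguments of modulus at most $\beta=\pi(n-1)/(2m)\le\pi/10$. Also, $(n+1)\beta=\pi/2-\pi/m$. Since $\Omega$ is normal,
$$|\arg a|\le\beta,\quad 0.9\,\sigma^2\le|a|\le\|G\|^2,\qquad |\arg d|\le n\beta,\quad \frac2m\le\cos n\beta\le|d|\le1.$$
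Furthermore, $|r|\le|a|/m\le|a|\sin(\pi/2m)$. Consequently,
$$|\arg\lambda|\le\frac\pi2-\frac{\pi}{2m},\qquad \frac{\sigma^2}2\le|\lambda|\le m\|G\|^2.$$
Thus $\operatorname{Re}\lambda\ge|\lambda|/m$ and $h^2|\lambda|\le1/m$. We conclude that
$$|1-h^2\lambda|^2\le1-\frac{h^2|\lambda|}m\le1-\frac{h^2\sigma^2}{2m},$$
which gives the assertion. ∎

We turn to schemes of length two. The next lemma provides $n^2$ fixed transformations, one of which always permits Gaussian elimination with bounded multipliers.

**LEMMA 2.4.** *There are nonsingular matrices $X_j,Y_j$ $(j=1,\dots,n^2)$ and a number $\mu\ge1$ with the following property. For every nonsingular $G$, there is an index $j$ such that $Y_jGX_j=L\Delta U$, where $\Delta$ is diagonal, and $L$ and $U$ are unit lower and upper triangular with entries of modulus at most $\mu$.*

*Proof.* Let $\mathcal W$ be the closure of the set of tuples $\big(G^{[k]}/\|G^{[k]}\|_F\big)_{k=1}^n$ with $G$ nonsingular. It is compact and semialgebraic. Its dimension is at most $n^2-1$, because positive multiples of $G$ give the same tuple. (See [2] for the dimension theory used here.)

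For $w=(w_k)\in\mathcal W$, consider the polynomial
$$p_w(X,Y)=\prod_{k=1}^n\big(Y^{[k]}w_kX^{[k]}\big)_{11}.$$
No factor vanishes identically, since permutation matrices can move a nonzero entry of $w_k$ to position $(1,1)$. Hence the zero set of $p_w$ has dimension at most $2n^2-1$.

Now consider the tuples $(X_j,Y_j)_{j\le n^2}$ for which some $w\in\mathcal W$ satisfies $p_w(X_j,Y_j)=0$ for all $j$. They form a semialgebraic subset of $\mathbb R^{2n^4}$ of dimension at most
$$(n^2-1)+n^2(2n^2-1)=2n^4-1.$$
Choose a tuple of nonsingular matrices outside this set. By compactness, there is $\eta>0$ such that
$$\max_j\min_k\big|\big(Y_j^{[k]}w_kX_j^{[k]}\big)_{11}\big|\ge\eta\qquad\text{for all }w\in\mathcal W.$$

Thus, for each nonsingular $G$, there is a $j$ such that, for all $k$, the $k$th leading principal minor of $Y_jGX_j$ has modulus at least $\eta\|G^{[k]}\|_F$. Every minor of order $k$ of this matrix has modulus at most $\|Y_j\|^k\|X_j\|^k\|G^{[k]}\|_F$. The entries in column $k$ of $L$ and in row $k$ of $U$ are quotients of such minors by the leading one. They are therefore bounded independently of $G$. ∎

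**THEOREM 2.5.** *With the notation of Lemma 2.4, put*
$$\varepsilon=(5\mu)^{-2},\qquad \Gamma=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1}),\qquad K^{(j)}=X_j\Gamma Y_j.$$
*Then the $n^2$ schemes $(K^{(j)},-K^{(j)})$ form a universal family.*

*Proof.* Given a nonsingular $G$, choose $j$ as in Lemma 2.4 and write $K=K^{(j)}$. The matrix $KG$ is similar to $\Gamma L\Delta U$, and hence to $W\Gamma\Delta$, where
$$W=(\Gamma^{-1/2}U\Gamma^{1/2})(\Gamma^{1/2}L\Gamma^{-1/2}).$$
Summing over the diagonals shows that each factor differs from $I$ by at most $\sum_{d\ge1}\mu(5\mu)^{-d}\le1/4$ in norm. So $\|W-I\|\le9/16$.

Write $\Gamma\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$. The $\delta_k$ are real and nonzero. If $W\Gamma\Delta x=\lambda x$ with $x\ne0$, then
$$\|(\lambda I-\Gamma\Delta)x\|\le\tfrac9{16}\|\Gamma\Delta x\|.$$
Therefore $|\lambda-\delta_k|\le\frac9{16}|\delta_k|$ for some $k$. Since $9/16<\sin(\pi/4)$, this implies $\operatorname{Re}\lambda^2>0$. As $T(hG)=I-h^2(KG)^2$, the scheme stabilizes $G$. ∎

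For the lower bounds, we distinguish three types of schemes. With $S$ and $\Phi$ as in (2.5), a scheme is called

- *unbalanced* if $S\ne0$, or if $\operatorname{rank}\Phi(uv^T)\ge2$ for some $u,v\in\mathbb R^n$;
- *scalar* if $S=0$ and all $K_i$ are multiples of $K_1$;
- *transposing* if $S=0$ and $\Phi(G)=XG^TY$ for some fixed nonsingular $X$ and $Y$.

We use the bilinear form $\mathcal B(P,Q)=-\sum_{i>j}\langle K_i,P\rangle\langle K_j,Q\rangle$. It satisfies
$$w^T\Phi(uv^T)z=\mathcal B(wu^T,vz^T),\qquad 2\mathcal B(P,P)=\sum_i\langle K_i,P\rangle^2-\langle S,P\rangle^2. \tag{2.8}$$
In particular,
$$w^T\Phi(zw^T)z=\frac12\sum_i(w^TK_iz)^2\qquad\text{whenever }Sz=0. \tag{2.9}$$

The first step in the next proof is a version of the classical description of linear maps preserving rank one [12].

**LEMMA 2.6.** *Every scheme is unbalanced, scalar or transposing. A transposing scheme has length at least $n^2+1$.*

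*Proof.* Suppose that the scheme is not unbalanced. By (2.9), $\Phi(uv^T)$ is a nonzero matrix over the polynomial ring $\mathbb R[u,v]$, and by assumption it has rank one. Divide a nonzero column by the greatest common divisor of its entries, and call the result $f$. By unique factorization, every column is a polynomial multiple of $f$. Hence $\Phi(uv^T)=fg^T$, where $f$ and $g$ are bihomogeneous in $(u,v)$ with bidegrees adding up to $(1,1)$.

Since $K_1$ is nonsingular, the left side of (2.9) cannot vanish for a fixed $w\neq0$ and all $z$. Nor can it vanish for a fixed $z\ne0$ and all $w$. Thus neither $f$ nor $g$ is constant, and either $\Phi(G)=XGY$ or $\Phi(G)=XG^TY$ for some $X$ and $Y$.

In the first case, (2.8) gives $\sum_i\langle K_i,P\rangle^2=2\langle X,P\rangle\langle Y,P\rangle$. Every $P$ orthogonal to $X$ is then orthogonal to all $K_i$, so the scheme is scalar.

In the second case, the left side of (2.9) equals $(w^TXw)(z^TYz)$. The preceding observation shows that $X$ and $Y$ are nonsingular, so the scheme is transposing.

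For a transposing scheme, (2.8) gives $\mathcal B(P,vz^T)=v^TX^TPYz$. If $P$ is orthogonal to all $K_i$, then $X^TPY=0$, and so $P=0$. Hence the $K_i$ span $\mathbb R^{n\times n}$. Since they also sum to zero, there are at least $n^2+1$ of them. ∎

The next lemma shows that exponentially many unbalanced schemes can be defeated near a matrix of low rank.

**LEMMA 2.7.** *Let $t\ge2$ be an integer with $t-1<n/2$, and let fewer than $2^{t-1}$ unbalanced schemes be given. Then there is a matrix of rank at most $t$ such that all of these schemes fail throughout a neighborhood of it.*

*Proof.* In Steps 1–3, we fix one unbalanced scheme and put $\ell=\operatorname{rank}S$.

*Step 1: a test for failure.* Expand a minor of order $k$ of $S+h\Phi(G)+O(h^2)$ by multilinearity in the columns. A nonzero term takes at most $\ell$ columns from $S$. Hence (2.5) and the Cauchy–Binet formula give
$$E_k(I-T(hG))=h^{k+(k-\ell)_+}\big(q_k(G)+O(h)\big),$$
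where the polynomial $q_k(G)$ is the coefficient of $h^{(k-\ell)_+}$ in $E_k\big((S+h\Phi(G))G\big)$.

If $\rho(T(hG))\le1$, then the eigenvalues of the real matrix $I-T(hG)$ have nonnegative real parts, so $E_k(I-T(hG))\ge0$. Therefore the scheme fails wherever some $q_k$ is negative.

*Step 2: growth of a rank.* Let $\psi_G$ be the bilinear form $(w,z)\mapsto w^T\Phi(G)z$ on $\ker S^T\times\ker S$. Put
$$r(G)=\ell+\operatorname{rank}\psi_G.$$
We claim that for $2\le k\le t$, there is a matrix $G$ of rank at most $k-1$ with $r(G)\ge k$.

Suppose that $r(G)<n/2$. The left and right null spaces of $\psi_G$ have dimension $n-r(G)>n/2$. As $K_1$ is nonsingular, they contain vectors $w$ and $z$, respectively, with $w^TK_1z\ne0$. By (2.9), $\psi_{zw^T}(w,z)>0$.

Border a maximal nonsingular block of $\psi_G$ by $w$ and $z$. For the form $\psi_{G+czw^T}$, the bordered determinant is a nonzero multiple of $c$, up to $O(c^2)$. Thus $r(G+czw^T)>r(G)$ for small $c\neq0$.

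The claim now follows by induction, since $t-1<n/2$. If $S\ne0$, we start from $r(0)=\ell\ge1$. If $S=0$, we start from a matrix $uv^T$ with $r(uv^T)\ge2$.

*Step 3: nonvanishing coefficients.* For vectors $u_1,v_1,\dots,u_t,v_t$, write
$$U_k=[u_1,\dots,u_k],\qquad V_k=[v_1,\dots,v_k],\qquad G_k=U_kV_k^T.$$
Let $g_k(G)$ be the coefficient of $h^{(k-\ell)_+}$ in $\det\big(V_k^T(S+h\Phi(G))U_k\big)$. Since $E_k(BU_kV_k^T)=\det(V_k^TBU_k)$ for every $B$, we have $q_k(G_k)=g_k(G_k)$. Likewise, for $k\ge2$,
$$q_k(G_{k-1}+cu_kv_k^T)=c\,g_k(G_{k-1})+O(c^2). \tag{2.10}$$
We show by induction that $g_k(G_k)$ for $1\le k\le t$, and $g_k(G_{k-1})$ for $2\le k\le t$, are nonzero polynomials in the vectors.

If $k\le\ell$, then $g_k(G)=\det(V_k^TSU_k)$. Now let $k>\ell$ and suppose that $\det(V_\ell^TSU_\ell)\ne0$, where an empty determinant equals $1$. Let $\hat u$ denote the projection of $u$ onto $\ker S$ along the range of $U_\ell$. Let $\hat v$ denote the projection of $v$ onto $\ker S^T$ along the range of $V_\ell$. Row and column operations give
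$$g_k(G)=\det(V_\ell^TSU_\ell)\,\det\big[\psi_G(\hat v_a,\hat u_b)\big]_{a,b=\ell+1}^{k}. \tag{2.11}$$

The polynomial $g_1(G_1)$ equals $v_1^TSu_1$ if $S\ne0$. It equals $\frac12\sum_i(v_1^TK_iu_1)^2$ if $S=0$. In both cases it is nonzero.

Let $k\ge2$. By the induction hypothesis and Step 2, a generic choice of the first $k-1$ pairs satisfies $g_j(G_j)\ne0$ for all $j<k$, and also $r(G_{k-1})\ge k$. A nonsingular block of a bilinear form can always be bordered to a larger nonsingular block if its order is less than the rank of the form. Apply this fact to $S$ if $k\le\ell$, and to $\psi_{G_{k-1}}$ in (2.11) if $k>\ell$. We obtain $u_k,v_k$ with $g_k(G_{k-1})\ne0$. By (2.10), the polynomial $g_k(G_k)$ is nonzero as well.

*Step 4: halving.* Let $\Pi$ be the product of the polynomials $g_k(G_{k-1})$ over $2\le k\le t$ and over all the given schemes. We fix the pairs $(u_k,v_k)$ successively, in such a way that $\Pi$ remains a nonzero polynomial in the remaining variables. If $(u_k,v_k)$ is an admissible choice, then so is $(cu_k,v_k)$ for all but finitely many $c$.

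Call a scheme *marked* if one of its polynomials $q_j$ is negative at the current matrix. At stage $k\ge2$, take an admissible pair and replace $u_k$ by $cu_k$ with $|c|$ small. By continuity, marked schemes remain marked. By (2.10), one of the two signs of $c$ marks at least half of the others.

After the stages $k=2,\dots,t$, all schemes are marked at $G_t$. The strict inequalities persist in a neighborhood of $G_t$, and Step 1 completes the proof. ∎

It remains to deal with scalar schemes. If $K_i=c_iK$ and $\sum_ic_i=0$, then $T(hG)=p(hKG)$, where
$$p(z)=\prod_i(1-c_iz)=1-\frac{z^2}2\sum_ic_i^2+O(z^3).$$
Such a scheme therefore fails on the open set
$$\mathcal O(K)=\{G:\ KG\text{ has an eigenvalue }\lambda\text{ with }\operatorname{Re}\lambda^2<0\}. \tag{2.12}$$

**LEMMA 2.8.** *Let $G$ have rank at most $r$, and let $K^{(1)},\dots,K^{(s)}$ be nonsingular, where $s\ge1$ and $4s<n-r$. Then every neighborhood of $G$ contains a matrix of rank at most $r+3$ that belongs to all the sets $\mathcal O(K^{(j)})$.*

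*Proof.* Write $G=UV^T$ with $U,V\in\mathbb R^{n\times r}$. After an arbitrarily small perturbation of $U$ and $V$, all matrices $V^TK^{(j)}U$ are nonsingular. The Schur complements
$$C_j=K^{(j)}-K^{(j)}U(V^TK^{(j)}U)^{-1}V^TK^{(j)}$$
then have rank $n-r$.

We choose $X=[x_1,x_2,x_3]$ and $Y=[y_1,y_2,y_3]$ so that every $Y^TC_jX$ is diagonal and nonsingular. Suppose that the pairs before $(x_a,y_a)$ have been chosen. The vanishing of the off-diagonal entries confines each of $x_a$ and $y_a$ to a subspace of codimension at most $2s$. On the product of these subspaces, each form $y^TC_jx$ has rank at least $n-r-4s>0$. So a generic choice gives $y_a^TC_jx_a\ne0$ for all $j$.

Let $Z$ be the permutation matrix of a 3-cycle, and put $G_\varepsilon=UV^T+\varepsilon XZY^T$. For $K=K^{(j)}$, the nonzero eigenvalues of $KG_\varepsilon$ are those of
$$H_\varepsilon=\begin{bmatrix}V^TKU&V^TKX\\ \varepsilon ZY^TKU&\varepsilon ZY^TKX\end{bmatrix}.$$
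As $\varepsilon\to0^+$, locally uniformly in $\zeta\in\mathbb C$,
$$\varepsilon^{-3}\det(H_\varepsilon-\varepsilon\zeta I)\longrightarrow\det(V^TKU)\,\det(ZY^TC_jX-\zeta I).$$
The zeros of the limit are the three cube roots of the nonzero real number $\det(Y^TC_jX)$. A nonreal one, $\zeta_0$, satisfies $\operatorname{Re}\zeta_0^2<0$. By Hurwitz's theorem, $KG_\varepsilon$ has an eigenvalue $\varepsilon(\zeta_0+o(1))$. Hence $G_\varepsilon\in\mathcal O(K^{(j)})$ for all $j$ once $\varepsilon$ is small. ∎

The two lemmas combine to show that a small universal family without transposing schemes must contain many scalar ones.

**THEOREM 2.9.** *Let $t\ge2$ be an integer with $t-1<n/2$. Suppose that a universal family consists of fewer than $2^{t-1}$ unbalanced schemes and of $s$ scalar schemes, all of arbitrary lengths. Then*
$$s>\frac{(n-t-4)_+^2}{24}.$$

*Proof.* Assume the contrary. By Lemma 2.7, all unbalanced members fail on an open set that contains a matrix of rank at most $t$.

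Apply Lemma 2.8 successively with $r=t+3i$, for $i=0,1,\dots$, as long as scalar schemes remain and
$$s_i=\Big\lfloor\frac{n-t-3i-1}4\Big\rfloor\ge1.$$
At stage $i$, treat up to $s_i$ of the remaining scalar schemes, and intersect the current open set with their sets (2.12). The new open set contains a matrix of rank at most $t+3(i+1)$, so the process can continue.

The number of scalar schemes that can be treated in this way is at least
$$\frac14\sum_{i\ge0}(n-t-4-3i)_+\ \ge\ \frac14\int_0^\infty(n-t-4-3x)_+\,dx=\frac{(n-t-4)_+^2}{24}\ \ge\ s.$$
Hence all members fail on a nonempty open set. This set contains a nonsingular matrix, which contradicts universality. ∎

*Proof of Theorem 2.2.* (i) Sufficiency is Theorem 2.3. Conversely, let a single scheme be universal. By Lemma 2.7 with $t=2$, it is not unbalanced. It is not scalar either, since $\mathcal O(K)$ contains the nonsingular matrix
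$$K^{-1}\left(\begin{bmatrix}0&-1\\1&0\end{bmatrix}\oplus I_{n-2}\right).$$
By Lemma 2.6, it is transposing and has length at least $n^2+1$.

(ii) The upper bound is Theorem 2.5. For $n\ge8$, put $t=\lceil2\log_2n\rceil-3$. Then
$$t\ge2,\qquad t-1<\frac n2,\qquad 2^{t-1}\ge\frac{n^2}{16},\qquad n-t-4\ge n-2\log_2n-2\ge0.$$
By Lemma 2.6, a family of schemes of length at most $n^2$ has no transposing member. If it were universal with at most $(n-2\log_2n-2)^2/24$ members, it would contradict Theorem 2.9. ∎

**REMARK 2.10.** *A scheme of length one is unbalanced, so Lemma 2.7 gives $\mathcal N(n,1)\ge2^{\lceil n/2\rceil-1}$. At the other extreme, the proof of Theorem 2.2(i) shows that a single universal scheme of any length is transposing. Although (1.3) never multiplies by a transpose, such a scheme must produce $G^T$ in its second-order term.*

**REMARK 2.11.** *The quadratic lower bound depends on fixing the $K_i$ independently of $A$. For one given AVE, two splittings suffice. Indeed, only finitely many matrices $G=A-D(x^*)$ arise from regular solutions. For a generic $X$, all the products $GX$ have nonzero leading principal minors. The proof of Theorem 2.5 then gives one scheme $(K,-K)$ such that, for small $h$, every regular solution attracts (1.3).*

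**REMARK 2.12.** *With the matrices (2.7) and small $h$, the cyclic iteration $x\leftarrow x-hK_iF(x)$ converges locally to any given zero of a $C^1$ map $F$ at which the Jacobian is nonsingular. If $F(x)=Gx-b$ with $G$ nonsingular, it converges from every initial guess for all $h$ in the range of Theorem 2.3.*

## 3. Examples.

The following examples are verified analytically.

**EXAMPLE 3.1.** *Let $n=3$, so that the threshold is $m=10$. Put $c_k=\sqrt{\cos(k\pi/10)}$ and*
$$\Omega=\begin{bmatrix}\cos\frac\pi{10}&-\sin\frac\pi{10}&0\\ \sin\frac\pi{10}&\cos\frac\pi{10}&0\\0&0&1\end{bmatrix},\qquad K=\frac1{\sqrt5}\begin{bmatrix}c_4+c_2&0&\sqrt2\,c_3\\0&c_4-c_2&0\\ \sqrt2\,c_1&0&1\end{bmatrix}.$$

This is the construction (2.7) with $f_{\pm1}=(1,\mp\mathbf i,0)^T/\sqrt2$, $f_0=(0,0,1)^T$ and $\varphi=0$. The matrix $K$ is nonsingular because $c_4\neq c_2$ and $c_4+c_2<1.46<2c_1c_3$.

Take $K_i=(-1)^i\Omega^{6i}K\Omega^{2i}$ for $i=1,\dots,10$. Then every regular solution of every AVE of order three attracts (1.3) for all sufficiently small $h$. By Theorem 2.2, no scheme of length nine or less has this property.

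**EXAMPLE 3.2.** [1, Example 3.5] *Let $n=1000$, $a_{ij}=0.5\cdot10^{-4}\,(1+(i+j)/n)$ and $b=-(1,\dots,1)^T$.*

Here $a:=\|A\|_\infty<0.13$. By [11, Proposition 6], there is exactly one solution $x_s$ with each sign pattern $s\in\{\pm1\}^n$. From (1.1),
$$\|x_s-s\|_\infty\le\frac a{1-a}<0.15.$$
Write $D=\operatorname{diag}(s)$ and $G=A-D$.

Apply (1.3) with $M_1=I$, $M_2=-I$ and $x^{(0)}=s$. We have
$$\|I-G\|_\infty\le2+a,\qquad \|I-G^2\|_\infty\le2a+a^2<0.28.$$
By induction, all errors, including those at the half-steps, have $\infty$-norm below $0.32$. The iterates therefore stay in the orthant of $x_s$, and they converge to $x_s$ with a factor below $0.28$ per cycle. Thus one pair of splittings reaches all $2^{1000}$ solutions, and the initial guess selects among them.

By contrast, consider (1.2). Put $u^{(k)}=\bar x^{(k)}+\bar y^{(k)}$ and $P=M_2^{-1}(M_1+M_2-A)M_1^{-1}$. For $k\ge1$,
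$$u^{(k+1)}=u^{(k)}-P\big(Au^{(k)}-\tau|u^{(k)}|-(1-\tau)|u^{(k-1)}|-b\big).$$
The monic characteristic polynomial of this recursion at $x_s$ takes the value $\det(PG)$ at $1$. Asymptotic stability thus requires $\det(PG)>0$. Since $\det G$ has the sign of $\det(-D)$, a fixed choice of $M_1$, $M_2$ and $\tau$ meets this condition for at most half of the solutions.

## 4. Concluding remarks.

We studied cyclic splitting methods whose splitting matrices are fixed in advance up to a small common step size. For $n\ge3$, one such method can be locally convergent at all regular solutions of all AVEs of order $n$ exactly when $n^2+1$ splittings are allowed. With at most $m$ splittings, where $2\le m\le n^2$, on the order of $n^2$ methods are necessary and sufficient.

The general results are local and do not cover solutions with zero components. They describe what this class of methods can achieve and make no claim of practical efficiency. The scheme (2.7) needs $n^2+1$ residuals per cycle, and the family in Theorem 2.5 is strongly graded and obtained by a generic choice.

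Two questions remain open. The first is to close the gap between the constants $1/24$ and $1$ in Theorem 2.2(ii). The second is whether the lower bounds persist when $h$ need not be small, or when each splitting has its own step size.
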